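# Sign Walls: SVD Conventions Give DeCAF an Error Floor on Every Incomplete Network

Claude

*Autonomous unpublished manuscript*

## Abstract

DeCAF trains low-rank adapters over a network by averaging their products and refactoring the average with a truncated SVD. It computes a gradient before the refactorization and applies it afterwards, so its iterates depend on the signs of the singular vectors. We ask whether some sign convention guarantees convergence. If the agents communicate at every step, none does.

Our main result concerns semialgebraic normalizations of the retained singular vectors, such as making the largest entry positive. For each of them, every communication period $\tau$, and every network that lacks an edge, there is a least-squares problem on which DeCAF settles at a wrong model from an open set of initializations. The error does not shrink with the step size and survives small gradient noise. Topology forces the convention to jump across a hypersurface, and one agent bouncing on it can hold back the whole network. For $\tau\ge3$, the worst-case floor on the squared gradient has order $\kappa^2/\tau^2$, where $\kappa^2$ is the gradient diversity. For $\tau\ge2$, random signs remove the floor.

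## 1 Introduction

Low-Rank Adaptation (LoRA) fine-tunes a frozen model through a product $BA$ of two thin matrices [2]. In decentralized training, every agent holds its own pair and communicates only with its neighbors. Averaging the factors separately does not average their products. Saadati et al. [1] therefore proposed DeCAF, which averages the products and recovers factors by truncated singular value decomposition (TSVD). They state an $O(1/\sqrt T)$ rate, using an argument that sets the TSVD aside.

A singular triplet $(\sigma,u,v)$ can equally be returned as $(\sigma,-u,-v)$. This leaves the model unchanged, and [1] does not specify the choice. However, Algorithm 1 of [1] subtracts the gradient at the *old* factors from the *new* factors. When a sign changes between rounds, part of that step goes uphill. A fixed convention makes such changes rare, and each costs only one small step. This suggests the question: *is there a sign convention under which DeCAF converges?*

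**Contributions.**

1. We give an explicit condition under which a discontinuity of the convention is a barrier, however small the step size (Theorem 1).
2. We show that every tame convention leads to a wrong limit on every incomplete network (Theorem 2). For a standard convention, this can happen from almost half of all Gaussian initializations (Corollary 1).
3. For $\tau=1$, the case analyzed in [1], we rule out every convention, with no regularity assumption (Theorem 3).
4. We prove an upper bound that matches in $\kappa$ and $\tau$, and identify three cases with no floor (Theorem 4).

**Table 1.** Time-averaged squared gradient. Lower bounds are worst-case. Upper bounds hold while the iterates stay in a compact set with separated singular values.

| Signs | Network | Period | Bound |
|---|---|---|---|
| any convention | any | $\tau=1$ | $\Omega(1)$ |
| any tame convention | any incomplete | any | $\Omega(\kappa^2/\tau^2)$ |
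| any convention | any | $\tau\ge3$ | $O(\kappa^2/\tau^2+T^{-1/2})$ |
| any convention | uniform complete | $\tau\ge3$ | $O(T^{-1/2})$ |
| random | any | $\tau\ge2$ | $O(T^{-1/2})$ |
| aligned with the last round | any | any | $O(T^{-1/2})$ |

## 2 Related Works

**Distributed LoRA.** The current version of Dec-LoRA [3] proves an $O(T^{-1/2})$ rate for factor averaging with bounded factors. Later analyses cover alternating updates [4] and product aggregation at a server [5]. Known failures of convergence for related methods come from non-Lipschitz local gradients [12] or from noise with only a finite variance [13]. Our examples have smooth losses, bounded iterates and bounded noise.

**Ambiguity of the factors.** Sign conventions for the SVD are discussed in [9]. FedRot-LoRA aligns factors before averaging them [6], Qiao et al. fix the basis after an SVD refresh [7], and Thomas documents sign artifacts between successive SVD bases [8]. Thus both the ambiguity and its repair by alignment are known. The sign change of an eigenvector around a loop is classical [10], and Dym et al. prove general obstructions to continuous canonicalization [11]. These results concern the discontinuity itself. To our knowledge, it has not been shown that the discontinuity changes the limit of decentralized training.

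**Techniques.** Our treatment of the truncation error follows the analysis of projected consensus near smooth manifolds [14]. The trapping is a discrete relative of sliding motion in discontinuous systems [15].

## 3 Preliminaries and Problem Formulation

Fix $1\le r<\min\{d,k\}$. Agent $i\in\{1,\dots,N\}$ has a $C^2$ loss $f_i$ of the product $X=BA\in\mathbb R^{d\times k}$, into which we absorb the frozen weights and the LoRA scale. The objective is $f=\frac1N\sum_if_i$. Norms and inner products are Frobenius, and a bar denotes the average over agents.

**Conventions.** A *convention* is a map $\mathcal T$ assigning to each matrix $Y$ the pair $(U_r\Sigma_r^{1/2},\Sigma_r^{1/2}V_r^\top)$ from one of its SVDs. Let $\mathcal O$ be the open set where $\sigma_1>\dots>\sigma_r>\sigma_{r+1}$. There a convention chooses only $r$ signs. The truncation $[Y]_r$ and the positive semidefinite operators
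$$P_\ell(Y)G=\sigma_\ell\,(u_\ell u_\ell^\top G+Gv_\ell v_\ell^\top),\qquad P=\sum_{\ell\le r}P_\ell,$$
are smooth on $\mathcal O$ and do not depend on those signs.

**Definition 1.** A convention is *tame* if $\mathcal T(Y)=\mathcal T([Y]_r)$ on $\mathcal O$ and its restriction to the rank-$r$ matrices in $\mathcal O$ is semialgebraic.

Making the first nonzero entry of each $u_\ell$ positive is tame. So is doing this for the entry of largest modulus, with ties broken by index.

**DeCAF.** All agents start from the same factors at time $t=1$. With $X_i^t=B_i^tA_i^t$ and $G_i^t=\nabla f_i(X_i^t)+\xi_i^t$, Algorithm 1 of [1] reads
$$
\begin{aligned}
(B_i',A_i')&=\begin{cases}\mathcal T\big(\sum_j\pi_{ij}X_j^t\big)&\text{if }\tau\mid t,\\ (B_i^t,A_i^t)&\text{otherwise,}\end{cases}\\
B_i^{t+1}&=B_i'-\alpha G_i^t(A_i^t)^\top,\qquad A_i^{t+1}=A_i'-\alpha (B_i^t)^\top G_i^t .
\end{aligned}\tag{1}
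$$
Round $n$ starts at time $n\tau$, when agent $i$ factors $Y_i^n=\sum_j\pi_{ij}X_j^{n\tau}$.

**Assumption 1.** The matrix $\Pi=(\pi_{ij})$ is symmetric and doubly stochastic, has positive diagonal, and satisfies $\lambda:=\max\{|\lambda_2|,|\lambda_N|\}<1$.

**Assumption 2.** The gradient errors satisfy $\|\xi_i^t\|\le\zeta$.

Both assumptions hold throughout. The errors are otherwise arbitrary, and are called *unbiased* if they have mean zero given the past.

**Problem formulation.** For a compact set $\mathcal K\subset\mathcal O$, put
$$\mathcal G=\langle\nabla f,P\nabla f\rangle,\qquad \kappa^2=\max_{\mathcal K}\frac1N\sum_i\langle\nabla f_i-\nabla f,\,P(\nabla f_i-\nabla f)\rangle .$$
At balanced factors, these quadratic forms are the squared factor gradient and the gradient diversity used in [1]. We ask whether the time average of $\mathcal G(\bar Y^n)$ can be driven to zero. Constants in $O(\alpha)$ and $O(\alpha^2)$ may depend on the problem and the initial factors, but not on $\alpha$ or time.

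## 4 Main Results

All proofs are in Appendix A.

**One round.** Let $\chi_{i\ell}^n=1$ if the vectors $u_\ell$ returned to agent $i$ in rounds $n-1$ and $n$ have negative inner product, and let $\chi_{i\ell}^n=0$ otherwise. In the first case we say that the agent *flips*.

**Lemma 1.** *Let $\mathcal K\subset\mathcal O$ be compact, let $\alpha$ be small, and suppose $\bar Y^1,\dots,\bar Y^n\in\mathcal K$. Then all $Y_i^n$, all $Y_i^{n+1}$ and all products held during round $n$ are within $O(\alpha)$ of $\bar Y^n$, and $[\bar Y^n]_r=\bar Y^n+O(\alpha^2)$. If $n\ge2$, then*
$$Y_i^{n+1}=\sum_j\pi_{ij}(Y_j^n+\alpha D_j^n)+O(\alpha^2),\qquad D_j^n=-\sum_\ell(\tau-2\chi_{j\ell}^n)P_\ell\nabla f_j+\Xi_j^n,\tag{2}$$
*with all functions evaluated at $\bar Y^n$. Here $\|\Xi_j^n\|\le2\tau\sigma_1\zeta$, and $\Xi_j^n$ has conditional mean zero if the errors are unbiased.*

A flip therefore lowers an agent's weight for one round. Flips occur where the convention jumps.

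**Definition 2.** A *wall* consists of an open set $U\subset\mathcal O$, a function $h\in C^2(U)$, an index $\ell_0$, and a smooth choice of the $r$ leading triplets on $U$, such that:

- where $h<0$, the convention returns this choice;
- where $h>0$, it returns triplet $\ell_0$ with the opposite sign.

Let $S$ be the set of indices whose sign is reversed somewhere in $U$. A *wall point* is a rank-$r$ matrix in $U$ with $h=0$.

**Lemma 2.** *Every tame convention has a wall with $\ell_0=r$, a wall point $X^\circ$, and a unit matrix $E$ such that $X^\circ+tE$ has rank $r$ for all $t$ and, at $X^\circ$,*
$$\langle\nabla h,E\rangle=1,\qquad P_rE=\sigma_rE,\qquad P_\ell E=0\quad(\ell<r).\tag{3}$$

**Walls as barriers.** Define on $U$
$$s_{i\ell}=-\langle\nabla h,P_\ell\nabla f_i\rangle,\qquad s_i=\sum_\ell s_{i\ell},\qquad p=\sum_{m\ge1}\Pi^m(s-\bar s\mathbf 1).$$
The number $s_i$ is the speed at which agent $i$'s data push it across the wall. Without flips, that agent travels about $\alpha\tau p_i$ ahead of the network average.

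Fix a set $I$ of agents containing agent 1. Let $H_j$ be the expected time for the Markov chain $\Pi$ to reach 1 from $j$, with $H_1=0$. Put
$$\beta=\tau\max\{\bar s,0\}+2\max_{i\in I}\sum_{\ell\in S}\max\{-s_{i\ell},0\}.$$

**Theorem 1.** *Let $\mathcal K\subset U$ be compact, and suppose that at each of its wall points*
$$\beta N\Big(1+\frac1{\pi_{11}}\Big)<2\pi_{11}s_{1\ell_0},\qquad \beta\Big(\frac N{\pi_{11}}+H_j\Big)<\tau(p_1-p_j)\quad(j\notin I).\tag{4}$$
*Then there is $\zeta_0>0$ with the following property. Start from a product in $\mathcal K$ with $h<0$, and let $\zeta\le\zeta_0$ and $\alpha$ be small. As long as $\bar Y^n$ stays in $\mathcal K$, every agent satisfies $h(Y_i^n)\le O(\alpha)$, and no agent outside $I$ flips.*

Gradient flow crosses the wall wherever $\bar s>0$. In DeCAF, the leading agent arrives first, and its reversed step throws it back. Gossip then passes the recoil to the others. The recoil and the forward drift are both proportional to $\alpha$, so a smaller step does not help.

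**The wrong limit.** The barrier can hold forever.

**Theorem 2.** *Suppose $\Pi$ has a zero entry. There is $c_\Pi>0$, depending only on $\Pi$, such that the following holds for every $\tau\ge1$ and every tame convention. There are losses $f_i(X)=\frac12\|X-M_i\|^2$, whose average has a rank-$r$ minimizer $X^*=\bar M$, and a rank-$r$ matrix $X^\circ$ with*
$$\|X^\circ-X^*\|=\frac{c_\Pi\,\omega}{\tau},\qquad \omega^2=\frac1N\sum_i\|M_i-\bar M\|^2>0 .$$
*There are also $\zeta_0>0$, a closed ball $\mathcal K$ around $X^\circ$, and a nonempty open set of initial factors. From each of these initializations, for $\zeta\le\zeta_0$ and all sufficiently small $\alpha$:*

*(a) The average $\bar Y^n$ never leaves $\mathcal K$, and at all times*
$$\|X_i^t-X^*\|\ge\frac{c_\Pi\omega}{2\tau},\qquad \mathcal G(\bar Y^n)\ge\frac{c_\Pi^2\kappa^2}{2\tau^2}>0 .$$

*(b) If the errors are unbiased, then $\limsup_{t\to\infty}\mathbb E\|X_i^t-X^\circ\|^2=O(\alpha)$.*

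The run looks successful: the agents agree to $O(\alpha)$ and settle with the usual accuracy of SGD. Their limit, however, minimizes an objective in which one agent has reduced weight.

Since (a) allows arbitrary small errors, the confinement persists under $C^1$-small changes of the losses. With bounded per-sample gradients and batch size $b$, Hoeffding's inequality shows that it lasts $e^{\Omega(b)}$ steps with high probability. The basin can also be large.

**Corollary 1.** *Let $r=1$, let the convention make the first nonzero entry of $u_1$ positive, and let $\Pi$ have a zero entry. For every $\varepsilon>0$, the losses and $\zeta_0$ in Theorem 2 can be chosen so that the initial pairs $(B,A)$ for which (b) holds have standard Gaussian measure at least $\frac12-\varepsilon$.*

**Arbitrary conventions.** When $\tau=1$, failure needs no tameness, heterogeneity or missing edge. The convention may even be tuned to $\alpha$.

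**Theorem 3.** *There are absolute constants $\alpha_0,L>0$ with the following property. Let $\tau=1$, $\zeta=0$ and $\alpha\le\alpha_0$. For every convention and every $\Pi$, there are a common loss $f_i=f$ with $|f|,\|\nabla f\|,\|\nabla^2f\|_{\rm op}\le L$ and initial factors of spectral norm at most $2$ for which the products have period four. At every iterate, both $\mathcal G$ and the squared factor gradient are at least $1$.*

Thus no choice of signs gives (1) the rate stated in [1].

**Sharpness.** For a compact $\mathcal K\subset\mathcal O$, let $T'$ be the first round with $\bar Y^n\notin\mathcal K$, and set
$$\mathcal R_T=\frac1T\,\mathbb E\sum_{n\le T,\ n<T'}\mathcal G(\bar Y^n).$$

**Theorem 4.** *Let the errors be unbiased and $\alpha=T^{-1/2}$. For every convention and $\tau\ge3$,*
$$\mathcal R_T\le\frac{\kappa^2}{(\tau-2)^2}+O(T^{-1/2}).$$
*Moreover, $\mathcal R_T=O(T^{-1/2})$ in each of these cases:*

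*(i) $\Pi=\mathbf 1\mathbf 1^\top/N$ and $\tau\ge3$, with any convention;*

*(ii) $\tau\ge2$, and every sign is drawn by a fresh fair coin;*

*(iii) every agent aligns its signs with those of its previous round.*

On a fixed incomplete network, Theorems 2 and 4 match in $\kappa$ and $\tau$. Communicating more often therefore raises the floor. Case (i) shows that the hypothesis on $\Pi$ in Theorem 2 cannot be dropped. Case (ii) shows that frequent flips are harmless if they affect all agents equally.

## 5 A Worked Example

Consider the ring with weights $1/3$ used in [1], with $N\ge5$. The proof of Theorem 2 uses targets $M_i=X^\circ+\omega(q_i+\theta)E$ and works for every $\theta>0$ satisfying (7) below. Take $q_i=\sqrt2\cos(2\pi(i-1)/N)$, $x=q/(1-\lambda_2)$ and $I=\{1\}$. Then $X^\circ$ minimizes
$$\sum_if_i-\vartheta f_1,\qquad \vartheta=\frac{N\theta}{q_1+\theta}.$$

The first inequality in (7) says exactly that $\vartheta<1/(6\tau)$. It implies $\theta<q_1/(6N-1)$. At ring distance $m\le N/2$ we have $H_j=\frac32m(N-m)$, so the left side of the second inequality is below $q_1(m+2)/4$. Since $\lambda_2\ge\frac12$, its right side is
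$$\frac32\lambda_2q_1\frac{\sin^2(\pi m/N)}{\sin^2(\pi/N)}\ge\frac34q_1\max\Big\{1,\frac{4m^2}{\pi^2}\Big\}\ge q_1\frac{m+2}4 .$$
On every such ring, a sign convention can therefore permanently remove any fraction below $1/(6\tau)$ of one agent's weight.

**Limitations.** The results concern the printed algorithm with one adapter, and we have run no experiments. Theorem 2 requires small gradient errors, and the raw signs of a numerical library need not be tame. Theorem 4 stops when the iterates leave $\mathcal K$, and the optimal dependence on $\Pi$ remains open. We do not treat the initialization $B=0$. For $\tau=1$ it fails for a simpler reason: $\mathcal T(0)=(0,0)$, so one factor vanishes at every step and the product stays zero.

## 6 Conclusions and Broader Impact

The signs returned by the SVD can change the objective that DeCAF minimizes. The resulting bias falls on particular participants and cannot be detected by checking agreement. An implementation avoids it by aligning signs between rounds or, when it takes local steps, by randomizing them.

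## A Additional Analysis

### A.1 Proof for Lemma 1

Fix a compact neighborhood $\mathcal K'\subset\mathcal O$ of $\mathcal K$. Let $R$ exceed by one the norms of the initial factors and of all $\mathcal T(Y)$ with $Y\in\mathcal K'$. A gradient step computed at factors of norm at most $R$ has length $O(\alpha)$.

Put $\delta_n^2=\sum_i\|X_i^{n\tau}-\bar Y^n\|^2$. We show by induction that the factors at time $n\tau$ have norm at most $R$ and that $\delta_n\le C_1\alpha$. For $n=1$ this follows from the common initialization.

A $C^2$ map commutes with convex combinations of nearby points up to second order, and truncation fixes each $X_j^{n\tau}$. Hence $[Y_i^n]_r=Y_i^n+O(\delta_n^2)$, and likewise for $\bar Y^n$. From the first step of round $n$ to its end, the factors stay within $O(\alpha)$ of $\mathcal T(Y_i^n)$. So the norm bound persists, and
$$\delta_{n+1}\le\lambda\delta_n+C_2(\delta_n^2+\alpha),$$
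where $C_2$ does not depend on $C_1$. Taking $C_1\ge2C_2/(1-\lambda)$ and $\alpha\le C_1^{-2}$ closes the induction. This proves the proximity claims.

Now let $n\ge2$, $t=n\tau$ and $(B',A')=\mathcal T(Y_j^n)$. The stored factors are within $O(\alpha)$ of $\mathcal T(Y_j^{n-1})$, and $Y_j^n-Y_j^{n-1}=O(\alpha)$. The triplets are locally smooth up to sign, so
$$B_j^t=B'J+O(\alpha),\qquad A_j^t=JA'+O(\alpha),\qquad J=\operatorname{diag}(1-2\chi_{j\ell}^n).$$
Multiplying the two updates in (1) gives
$$X_j^{t+1}=Y_j^n-\alpha\sum_\ell(1-2\chi_{j\ell}^n)P_\ell G_j^t+O(\alpha^2).$$
Each of the other $\tau-1$ steps adds $-\alpha PG_j^{t+m}+O(\alpha^2)$. Mixing yields (2), with
$$\Xi_j^n=-\sum_\ell(1-2\chi_{j\ell}^n)P_\ell\xi_j^t-\sum_{m=1}^{\tau-1}P\xi_j^{t+m}.$$
Every operator $\sum_\ell\pm P_\ell$ has norm at most $2\sigma_1$, and the signs do not depend on the errors of the current round. This gives both claims about $\Xi_j^n$. ∎

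### A.2 Proof for Lemma 2

Let $\mathcal M$ be the manifold of rank-$r$ matrices in $\mathcal O$. We use two standard facts.

- A semialgebraic map on $\mathcal M$ is continuous outside a closed set $Z$ that is a finite union of smooth submanifolds of positive codimension. These can be chosen so that, near any point of a piece of codimension one, $Z$ coincides with that piece [16, Chapters 2 and 9].
- If a smooth family of maps is jointly a submersion, then almost every member is transversal to a given submanifold [17, Chapter 2].

Choose $\sigma_1>\dots>\sigma_r>0$ and orthonormal systems $u_1,\dots,u_{r+1}$ and $v_1,\dots,v_{r+1}$. With $X'=\sum_{\ell<r}\sigma_\ell u_\ell v_\ell^\top$, traverse in turn the two arcs
$$X'+\sigma_r(u_r\cos\phi+u_{r+1}\sin\phi)v_r^\top,\qquad X'+\sigma_r(-u_r)(v_r\cos\phi+v_{r+1}\sin\phi)^\top,\qquad 0\le\phi\le\pi.\tag{5}$$
They form a closed loop, along which the displayed pair of vectors moves continuously from $(u_r,v_r)$ to $(-u_r,-v_r)$. The sign returned by $\mathcal T$, relative to this pair, therefore differs at the two ends.

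For each fixed $\phi$, the map from the chosen parameters to $\mathcal M$ is a submersion, because local smooth SVDs provide local sections. For almost all parameters, the two corners thus avoid $Z$, and the arcs meet $Z$ only in finitely many transversal crossings of codimension-one pieces. At one crossing $X^\circ$, the relative sign changes.

Near $X^\circ$, write $Z=\{h_0=0\}$ with $h_0$ smooth and having positive derivative along the loop. On each side, $\mathcal T$ is continuous, so its signs relative to a smooth choice of triplets are constant. By tameness, $h(Y)=h_0([Y]_r)$ defines a wall with $\ell_0=r$.

Let $E$ be the unit velocity of the loop at $X^\circ$. In terms of the singular vectors of $X^\circ$, it is either $wv_r^\top$ with $w$ orthogonal to the column space, or $u_rw^\top$ with $w$ orthogonal to the row space. This gives the rank claim and, after rescaling $h$, equation (3). ∎

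### A.3 Proof for Theorem 1

By compactness, there is $\gamma>0$ such that (4) holds with $\epsilon=\beta+2\gamma$ in place of $\beta$ on
$$\mathcal K_\gamma=\{Y\in\mathcal K:\ |h(Y)|\le\gamma,\ \|Y-[Y]_r\|\le\gamma\}.$$
Put $y_i^n=h(Y_i^n)/\alpha$. Taylor expansion of $h$ at $\bar Y^n$ turns (2) into
$$y_i^{n+1}\le\sum_j\pi_{ij}\Big(y_j^n+\tau s_j-2\sum_{\ell\in S}\chi_{j\ell}^ns_{j\ell}\Big)+\gamma,$$
once $\zeta_0$ and $\alpha$ are small. Define the continuous functions
$$\psi_j=\epsilon\,(N/\pi_{11}+H_j)-\tau(p_1-p_j).$$
On $\mathcal K_\gamma$ we have $\psi_j<0$ for $j\notin I$.

For $j\ne1$, the hitting times satisfy $H_j=1+(\Pi H)_j$. Since the entries of $H-\Pi H$ sum to zero, $\Pi H=H-\mathbf 1+N\mathbf e_1$; this is Kac's return-time formula. Also $\Pi(p+s)=p+\bar s\mathbf 1$. Therefore
$$\Pi(\psi+\tau s)=\psi+(\tau\bar s-\epsilon)\mathbf 1+\epsilon N\mathbf e_1 .$$

Let $c^n$ be the sign of triplet $\ell_0$ returned to agent 1, relative to the smooth choice. Then $y_1^n<0$ implies $c^n=1$, and $c^n=1$ implies $y_1^n\le0$. We prove by induction on $n\ge2$ that:

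1. $y^n\le\psi(\bar Y^n)$ entrywise;
2. $y_j^{n-1}<0$ and $y_j^n<0$ for all $j\notin I$;
3. $c^{n-1}$ and $c^n$ are not both $-1$.

These hold for $n=2$, since $y^1$ and $y^2$ tend to $-\infty$ as $\alpha\to0$. For the same reason, they pass from $n$ to $n+1$ whenever $h(\bar Y^n)<-\gamma$.

Otherwise, statement 1 and Lemma 1 give $\bar Y^n\in\mathcal K_\gamma$. By statement 2, only agents in $I$ flip. By (4), $s_{1\ell_0}>0$. The definition of $\beta$ now gives, with $\psi=\psi(\bar Y^n)$,
$$y^{n+1}\le\psi-\gamma\mathbf 1-\Pi(\psi-y^n)+\epsilon N\mathbf e_1-2\chi_{1\ell_0}^ns_{1\ell_0}\Pi\mathbf e_1.\tag{6}$$
For $j\ne1$, this gives $y_j^{n+1}\le\psi_j-\gamma$. For agent 1 there are two cases.

- If $c^n=1$, then $y_1^n\le0$. Hence $(\Pi(\psi-y^n))_1\ge\pi_{11}\psi_1=\epsilon N$, and $y_1^{n+1}\le\psi_1-\gamma$.
- If $c^n=-1$, then $\chi_{1\ell_0}^n=1$ by statement 3. Hence
$$y_1^{n+1}\le\epsilon N(1+1/\pi_{11})-2\pi_{11}s_{1\ell_0}-\gamma<-\gamma,$$
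and so $c^{n+1}=1$.

In both cases, $y^{n+1}\le\psi(\bar Y^n)-\gamma\mathbf 1$, and statements 2 and 3 persist. Statement 1 persists because $\bar Y^{n+1}-\bar Y^n=O(\alpha)$ and $\psi$ is uniformly continuous near $\mathcal K$. Statements 1 and 2 imply the theorem. ∎

### A.4 Proof for Theorem 2

**The leading agents.** If $\pi_{ij}=0$, then $(\mathbf e_i-\mathbf e_j)^\top\Pi(\mathbf e_i-\mathbf e_j)>0$, so $\lambda_2>0$. Take $x\perp\mathbf 1$ close to an eigenvector for $\lambda_2$. Choose it generically, so that $(\Pi x)_i=(\Pi x)_j$ only when rows $i$ and $j$ of $\Pi$ coincide. Then $q=x-\Pi x$ is positive at the maximizers of $\Pi x$ and negative at its minimizers.

One of these two sets has fewer than $N/2$ elements. Otherwise they would partition the agents, and $\Pi$ would be constant on the four resulting blocks. Assumption 1 would make every block positive, contradicting the zero entry.

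Replacing $x$ by $-x$ if needed, we may assume that the set $I$ of maximizers has $|I|<N/2$. Relabel so that $1\in I$, and scale so that $\frac1N\sum_iq_i^2=1$. For a small $c_\Pi>0$, the number $\theta=c_\Pi/\tau$ satisfies, for every $\tau\geq 1$,
$$\tau\theta N\Big(1+\frac1{\pi_{11}}\Big)<2\pi_{11}(q_1+\theta),\qquad \theta\Big(\frac N{\pi_{11}}+H_j\Big)<(\Pi x)_1-(\Pi x)_j\quad(j\notin I).\tag{7}$$

**The losses.** Take $X^\circ$ and $E$ from Lemma 2, and set $M_i=X^\circ+\omega(q_i+\theta)E$. Then $X^*=X^\circ+\omega\theta E$ has rank $r$. At $X^\circ$, equation (3) gives
$$s_{ir}=\sigma_r\omega(q_i+\theta),\quad s_{i\ell}=0\ \ (\ell<r),\quad \beta=\tau\sigma_r\omega\theta,\quad p=\sigma_r\omega\,\Pi x .$$
So (4) at $X^\circ$ is exactly (7). By continuity, Theorem 1 applies on a closed ball $\mathcal K$ of small radius $\varrho$ around $X^\circ$.

**The mean dynamics.** Below, $C$ denotes constants independent of $\omega\le1$, $\varrho$, $\zeta$, $\alpha$ and the initialization. While $\bar Y^n$ stays in $\mathcal K$, only agents in $I$ flip. Hence
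$$w_\ell:=\tau-\frac2N\sum_j\chi_{j\ell}^n\in[1/N,\tau].$$
Let $P_\perp$ be the projector onto the normal space of the rank-$r$ manifold at $X^\circ$, and set
$$Q_n=\sum_\ell w_\ell P_\ell(X^\circ)+P_\perp .$$
The operator $P(X^\circ)$ is at least $\sigma_r$ on the tangent space. So $Q_n$ is symmetric, has $E$ as an eigenvector, and has spectrum in a fixed interval $[\mu,\Lambda]$ with $\mu>0$.

Write $\Delta=\Delta^n=\bar Y^n-X^\circ$. By Lemma 1, $\|P_\perp\Delta\|\le C\|\Delta\|^2+O(\alpha^2)$. Averaging (2), with $\nabla f_j(\bar Y^n)=\Delta-\omega(q_j+\theta)E$, gives
$$\Delta^{n+1}=\Delta+\alpha\,(-Q_n\Delta+b_nE+\bar\Xi^n+R_n)+O(\alpha^2),\tag{8}$$
where $\|R_n\|\le C(\omega+\varrho)\|\Delta\|$ and
$$b_n=\sigma_r\omega\Big(\tau\theta-\frac2N\sum_j\chi_{jr}^n(q_j+\theta)\Big).$$

**A Lyapunov function.** Let $\nu=\langle\nabla h(X^\circ),\cdot\rangle$, and let $\Delta_0$ be the component of $\Delta$ orthogonal to $E$. Since $\nu(E)=1$, the formula
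$$[\Delta,\Delta']=\Gamma\langle\Delta_0,\Delta_0'\rangle+\nu(\Delta)\nu(\Delta'),\qquad \Gamma=(\Lambda\|\nu\|/\mu)^2,$$
defines an inner product with $[\Delta,E]=\nu(\Delta)$. If $Q_nE=aE$, then $Q_n\Delta=a\Delta+(Q_n-a)\Delta_0$. Consequently
$$[\Delta,Q_n\Delta]\ge\Gamma\mu\|\Delta_0\|^2+\mu\,\nu(\Delta)^2-\Lambda\|\nu\|\,|\nu(\Delta)|\,\|\Delta_0\|\ge\frac\mu2[\Delta,\Delta].$$

Next, $|\nu(\Delta)-h(\bar Y^n)|\le C\|\Delta\|^2$, and Theorem 1 gives $h(\bar Y^n)\le O(\alpha)$. If no agent flips triplet $r$, then $b_n>0$. If agent $j$ does, then $h\ge0$ at $Y_j^{n-1}$ or at $Y_j^n$, so $|h(\bar Y^n)|=O(\alpha)$. In both cases,
$$b_n[\Delta,E]\le C\omega\|\Delta\|^2+O(\alpha).$$

Put $V_n=[\Delta^n,\Delta^n]$. Inserting these bounds in (8), we find constants $\omega_0,\varrho_0>0$ such that, for $\omega\le\omega_0$ and $\varrho\le\varrho_0$,
$$V_{n+1}\le(1-\mu\alpha/2)V_n+2\alpha[\Delta^n,\bar\Xi^n]+O(\alpha^2).\tag{9}$$

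**Conclusion.** Since $2|[\Delta^n,\bar\Xi^n]|\le\mu V_n/4+C\zeta^2$, inequality (9) gives
$$V_{n+1}\le V_2+C\zeta^2+O(\alpha).$$
Suppose the initial product has $h<0$ and lies within $c\varrho$ of $X^\circ$, where $c>0$ depends only on the equivalence of the two norms. For small $\zeta_0$ and $\alpha$, induction shows that $\bar Y^n$ never leaves $\mathcal K$. These initial factors form an open set. It is nonempty, since it contains the factorizations of $X^\circ-tE$ for small $t>0$.

Taking expectations in (9) and using Lemma 1 proves (b). For (a), note that at $X^\circ$ the diversity equals $\sigma_r\omega^2$, while $\mathcal G=\sigma_r\omega^2\theta^2$ and the distance to $X^*$ is $\omega\theta$. Both inequalities follow by taking $\varrho$ small. ∎

### A.5 Proof for Corollary 1

Let $e$ and $u$ be the first two coordinate vectors of $\mathbb R^d$, and let $v\in\mathbb R^k$ be a unit vector. Take $X^\circ=uv^\top$, $E=ev^\top$ and $h(Y)=\langle e,u_1(Y)\rangle$, using the smooth branch with $u_1(X^\circ)=u$. These satisfy Lemma 2.

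At a wall point $\sigma u'v'^\top$ we have $P\nabla h=ev'^\top$, and so
$$s_i=\omega(q_i+\theta)\langle v,v'\rangle .$$
Thus (4) holds at every wall point with $\langle v,v'\rangle>0$. The proof of (b) therefore works with a radius $\varrho$ independent of $\omega$. It attracts the fixed open set
$$\mathcal B=\{h<0,\ \|Y-X^\circ\|<c\varrho\}.$$
Apart from Lemma 1, that proof uses the initialization only to place $\bar Y^n$ in a compact subset of $\mathcal B$. It therefore applies from any round at which this occurs.

Consider the flow $\dot Y=-P(Y)(Y-X^\circ)$, which corresponds to $\omega=0$. In balanced factors $Y=ba^\top$, with $z=(b,a)$, it reads
$$\dot z=Mz-\tfrac12\|z\|^2z,\qquad M=\begin{pmatrix}0&uv^\top\\ vu^\top&0\end{pmatrix}.$$
Hence $z(t)$ is a positive multiple of $\exp(tM)z(0)$. For almost every Gaussian initial product, it converges to $\pm(u,v)$, and $\langle e,b\rangle$ never vanishes. Reflection in $e^\perp$ preserves the flow and the Gaussian law, and it exchanges the two sides of the wall. So the flow eventually stays in $\mathcal B$ with probability $\frac12$.

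Choose a time $t_0$ and a compact set of such initial factors, of measure at least $\frac12-\varepsilon$, whose flow lies in $\mathcal B$ at time $t_0$. Their paths up to $t_0$ form a compact set near which $\mathcal T$ is continuous, so no flips occur near it. By (2) and Gronwall's inequality, DeCAF follows these paths with error $O(\omega+\zeta+\alpha)$. For small $\omega$, $\zeta_0$ and $\alpha$, it enters a compact subset of $\mathcal B$. ∎

### A.6 Proof for Theorem 3

All agents remain identical, so mixing has no effect. In this proof, all implied constants are absolute. Put
$$K=\lceil1/\alpha\rceil,\qquad \delta=\tan\frac{\pi}{2K},\qquad R=\sqrt{1+\delta^2}.$$
Then $\delta/\alpha\to\pi/2$ as $\alpha\to0$.

**Three points.** Take the loop (5) with $\sigma_r=R$ and the other singular values in $(2,3)$. Divide each arc into $K$ equal parts. Some two consecutive division points have opposite relative signs. Transposing if needed, we can write them as $X'+x_\pm v^\top$, where $x_\pm=e\pm\delta e'$. Here $e,e'$ are orthonormal and orthogonal to the column space of $X'$, and $v$ is a unit vector with $X'v=0$. Let $x_0=e$.

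Write $c(x)v$ for the $r$th right singular vector returned at $X'+xv^\top$. Whatever the sign at the midpoint,
$$c(x_0)c(x_-)=\epsilon,\qquad c(x_0)c(x_+)=-\epsilon$$
for some $\epsilon\in\{\pm1\}$.

**One step.** Suppose the gradient at $X'+xv^\top$ is $g(x)v^\top$, with $g(x)\in\operatorname{span}(e,e')$. It does not affect the first $r-1$ components. Let the stored last column and row be $c'x/a$ and $c'av^\top$, with $a>0$ and $c'=\pm1$. With $z=\alpha\,c(x)c'g(x)$, update (1) becomes
$$a^+=\sqrt{\|x\|}-\frac{\langle x,z\rangle}a,\qquad x^+=a^+\Big(\frac x{\sqrt{\|x\|}}-az\Big).$$
The new stored sign is $c(x)$, provided $a^+>0$.

**The cycle.** Let $a_0=1+O(\delta^2)$ be the positive root of $a_0-1/a_0=R^{1/2}-R^{3/2}$. Put
$$z_0=-\delta e'/a_0,\qquad z_\pm=x_\pm/\sqrt R-e/a_0 .$$
Substitution gives
$$(x_0,a_0)\xrightarrow{\,z_0\,}(x_+,1)\xrightarrow{\,z_+\,}(x_0,a_0)\xrightarrow{-z_0}(x_-,1)\xrightarrow{\,z_-\,}(x_0,a_0).$$
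Start at $(x_0,a_0)$ with $c'=c(x_-)$. The four products $c(x)c'$ are then $\epsilon,-\epsilon,-\epsilon,\epsilon$. So this cycle is an orbit of (1) if
$$g(x_0)=\epsilon z_0/\alpha,\qquad g(x_+)=-\epsilon z_+/\alpha,\qquad g(x_-)=\epsilon z_-/\alpha .$$
All three vectors equal $-\epsilon(\delta/\alpha)e'+O(\delta)$.

**The loss.** On $\operatorname{span}(e,e')$, let $\varphi_0(x)=-\epsilon(\delta/\alpha)\sin\langle e',x\rangle$. Then $d_j=g(x_j)-\nabla\varphi_0(x_j)=O(\delta)$ for $j\in\{-,0,+\}$. Fix a smooth bump $\eta$, equal to 1 near the origin and supported in the ball of radius $\frac12$. Set
$$\varphi(x)=\varphi_0(x)+\sum_j\langle d_j,x-x_j\rangle\,\eta\big((x-x_j)/\delta\big).$$
This function has the required gradients. It and its first two derivatives are bounded by an absolute constant.

Let $f(X)$ be $\varphi$ evaluated at the projection of $Xv$ onto $\operatorname{span}(e,e')$. On the orbit, $\mathcal G\ge\|x\|\,\|g(x)\|^2$, and the squared factor gradient is at least $a^2\|g(x)\|^2$. Both lower bounds tend to $\pi^2/4>1$ as $\alpha\to0$. ∎

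### A.7 Proof for Theorem 4

For $2\le n<T'$, Lemma 1 gives
$$f(\bar Y^{n+1})=f(\bar Y^n)+\alpha\langle\nabla f,\bar D^n\rangle+O(\alpha^2).$$
Since $\sum_j(\nabla f_j-\nabla f)=0$,
$$\bar D^n-\bar\Xi^n=-\sum_\ell(\tau-2\bar\chi_\ell^n)P_\ell\nabla f+\frac1N\sum_{j,\ell}(2\chi_{j\ell}^n-1)P_\ell(\nabla f_j-\nabla f).$$
The $P_\ell$ are positive semidefinite. For $\tau\ge3$, Cauchy–Schwarz therefore bounds the conditional mean of $\langle\nabla f,\bar D^n\rangle$ by
$$-(\tau-2)\mathcal G+\kappa\sqrt{\mathcal G}\le-\frac{\tau-2}2\,\mathcal G+\frac{\kappa^2}{2(\tau-2)}.$$
Sum over the rounds before $T'$, and use that $f$ is bounded near $\mathcal K$. This gives
$$\mathcal R_T\le\frac{\kappa^2}{(\tau-2)^2}+O\Big(\frac1{\alpha T}+\alpha\Big).$$

In case (i), all agents factor the same matrix, so $\chi_{j\ell}^n$ does not depend on $j$ and the second sum vanishes. In case (ii), each $\chi_{j\ell}^n$ has conditional mean $\frac12$, so $\bar D^n$ has conditional mean $-(\tau-1)P\nabla f$. In case (iii), there are no flips. In each case the conditional mean of $\langle\nabla f,\bar D^n\rangle$ is at most $-\mathcal G$, and the same summation gives $\mathcal R_T=O(T^{-1/2})$. ∎
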